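# A Transfer Theorem from Set Cover to Non-Metric Facility Location

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a ratio $R\ge 2$. The *skeleton* of a matrix of connection costs consists of the set cover instances that appear in it with a margin: for each city involved, every facility involved is either near or more than $R$ times farther away. Suppose that these instances have weighted integrality gap at most $\rho$. We prove that every fractional facility location solution can then be rounded at expected opening cost $(1+\varepsilon)\rho$ times the fractional one. The expected connection cost of each city grows by a factor depending only on $\rho$, $R$ and $\varepsilon$. No triangle inequality is assumed. The rounding takes randomized polynomial time, given a procedure that rounds skeleton instances within $\rho$.

Consequently, if the skeleton has no odd hole, then $k$-median has a constant factor approximation that opens $(1+\varepsilon)k$ facilities, although with exactly $k$ facilities every constant factor is NP-hard. We also classify the restrictions that forbid finitely many patterns in the skeleton. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, facility location under such a restriction has a randomized constant factor approximation if and only if one of the patterns is acyclic.

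## 1 Introduction

Our starting point is the work of Freund and Rawitz [9], who analyze set cover and metric facility location by the same kind of weight manipulation. They reinterpret the dual fitting algorithms of Jain et al. [14], and they describe the algorithm of Jain and Vazirani [15] as *primal fitting*. The latter algorithm loses nothing on the opening costs and a constant factor on the connection costs, which makes it useful for $k$-median. Freund and Rawitz extend it to facilities drawn from several metrics. They also treat a covering problem in which each base station has its own power parameter. This raises a general question: what must the connection costs satisfy for such guarantees to hold, and how much is then lost on the opening costs?

Answers are known for particular kinds of costs. In metrics the optimal ratios are $1+2/e$ for $k$-median, up to an arbitrarily small additive term [19], and about $1.463$ for facility location [12, 19]. Candogan and Feng [5] obtain the optimal ratio when each city has several locations in one metric. Totally balanced structure permits exact algorithms [13].

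For arbitrary costs, the filtering technique of Lin and Vitter [18] reduces the problem to set cover, by asking each city to be covered within a threshold. This reduction does not explain even the metric case. Every set cover instance becomes a metric when incidences are given cost 1 and non-incidences cost 3, so filtering a metric can produce any instance at all.

**Our contribution.** We show that only the set cover instances that appear *with a margin* matter. We call them the skeleton of the cost matrix. If their integrality gap is at most $\rho$, then facility location can be rounded with expected loss $(1+\varepsilon)\rho$ on the opening costs and constant expected loss on every connection cost (Theorem 1). The constant depends on $\rho$, on $\varepsilon$ and on the margin $R$. Thus every LP rounding theorem for a hereditary class of weighted set cover instances extends, with almost the same factor on the opening costs, to all cost matrices whose skeleton lies in that class.

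The factor $\rho$ cannot be lowered in general, and $\varepsilon$ cannot be removed. The hypothesis is also qualitatively necessary. A class of cost matrices has bounded integrality gap, over all opening costs and demands, exactly when its skeletons have bounded gap for some margin (Theorem 9).

We give two applications.

* Berge's theorem on balanced matrices extends from 0/1 matrices to numerical costs. If the skeleton has no odd hole, then $k$-median has a randomized constant factor approximation with $(1+\varepsilon)k$ facilities (Theorem 10). This includes costs in which each facility has its own unit price and power parameter. With exactly $k$ facilities, the absence of odd holes permits no constant factor unless $\mathrm P=\mathrm{NP}$ (Theorem 11).
* The triangle inequality excludes a short path from the skeleton. Excluding any acyclic pattern suffices for a constant factor approximation of facility location. No finite list of other patterns does, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 12).

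Our connection factors are large, and we do not improve the known constants for metrics.

The repeated halving in our algorithm follows the quasi-uniform sampling of Varadarajan [22] and Chan et al. [6]. Their analysis counts the sets to be hit, and in our setting these sets are unrestricted. We rely instead on the disambiguation lemma of Alon et al. [1]. Bourneuf et al. [4] have applied such partial concept classes to domination with a margin. The entropy argument of Section 4.1 borrows the subsampling idea of Katz and Trevisan [16], and its conclusion is in the spirit of the container method [21]. Pálvölgyi [20] studies weighted gaps of hereditary set systems under a coloring hypothesis. We claim no novelty for what our auxiliary lemmas say about ordinary set cover.

**Paper organization.** Section 2 defines skeletons and states the transfer theorem. Section 3 shows how to sparsify a fractional solution at almost no cost. Section 4 proves the transfer theorem and its converse. Section 5 contains the applications.

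## 2 Preliminaries

### 2.1 Facility Location

We are given cities $C$ with demands $q(c)\ge0$, facilities $F$ with opening costs $o(f)\ge0$, and connection costs $w(c,f)\in[0,\infty]$. A set $S\subseteq F$ costs $o(S)+\sum_c q(c)w(c,S)$, where $w(c,S)=\min_{f\in S}w(c,f)$. Cities of demand zero are ignored. The LP relaxation is

$$\min\ \sum_f o(f)y_f+\sum_{c,f}q(c)w(c,f)x_{cf}\quad\text{s.t.}\quad \sum_f x_{cf}=1\ \ \forall c,\qquad 0\le x_{cf}\le y_f\ \ \forall c,f.$$

We write $o(y)=\sum_f o(f)y_f$ and $\bar w_c=\sum_f w(c,f)x_{cf}$, and we consider only fractional solutions in which every $\bar w_c$ is finite. In $k$-median there are no opening costs, and the constraint $|S|\le k$ is relaxed to $\sum_f y_f\le k$. Logarithms are to base 2.

### 2.2 Skeletons

Fix an integer $R\ge2$, and let $e\subseteq V\subseteq F$. A city $c$ *separates $e$ in $V$* if there is a real threshold $t\ge0$ such that

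$$w(c,f)\le t\ \text{ for all } f\in e,\qquad w(c,f)>Rt\ \text{ for all } f\in V\setminus e .$$

The threshold can always be taken positive. If $e$ is separated in $V$ and $W\subseteq V$, then $e\cap W$ is separated in $W$.

A *skeleton instance* is a set $V\subseteq F$ together with a family of nonempty subsets of $V$, called *rows*, each separated in $V$ by some city. The *skeleton* of $w$ is the collection of these instances. A *cover* is a subset of $V$ that meets every row. A *fractional cover* is a nonnegative vector on $V$ that gives every row mass at least 1.

Let $\rho_R(w)\ge1$ be the largest integrality gap of a skeleton instance, over all nonnegative weights on $V$.

**Theorem 1.** *Let $\rho_R(w)\le\rho$ and $0<\varepsilon\le1$. For all opening costs and every fractional solution $(x,y)$ there is a random set $S\subseteq F$ with*

$$\mathbb E\,o(S)\le(1+\varepsilon)\rho\cdot o(y),\qquad \mathbb E\,w(c,S)\le\Gamma\,\bar w_c\quad\text{for every city } c,$$

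*where $\Gamma=2^{\mathrm{poly}(\rho,\log R,1/\varepsilon)}$. Given $\rho$ and $R$, the set can be sampled in time polynomial in the input size, $\rho$, $\log R$ and $1/\varepsilon$, with one call to a procedure that rounds a fractional cover of a weighted skeleton instance within a factor $\rho$.*

A skeleton instance is itself a cost matrix, with entries $0$ and $\infty$, and its skeleton is contained in that of $w$. Taking an instance of largest gap shows that the factor $\rho$ cannot be lowered in general.

The proof passes through the following property. For integers $d,M\ge2$, call $w$ *$(d,M)$-tame* if neither of the following exists.

* A *shattered set*: a set $V$ of $d$ facilities all of whose nonempty subsets are separated in $V$.
* A *scattered distribution*: a set $V\subseteq F$ and a random $d$-element subset $e$, always separated in $V$, such that $\Pr[u,v\in e]\le\Pr[u\in e]/M$ for all distinct $u,v\in V$.

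## 3 Sparsifying a Fractional Solution

Throughout this section $w$ is $(d,M)$-tame and $0<\delta\le1/2$. We are given a vector $y\ge0$ and thresholds $t_c\ge0$. The *level $j$* of city $c$ is

$$S_j(c)=\{f: w(c,f)\le R^jt_c\},$$

and we assume that $y(S_0(c))\ge1$ for every city.

We work with multisets $U$ of facilities, whose members are called *copies*. We write $S\cap U$ for the copies in $U$ of facilities in $S$. Sizes and costs count multiplicities.

Let $\kappa$ be a sufficiently large absolute constant, and define

$$\lambda=\lceil\max\{d^2,\log M,\log R\}\rceil,\qquad \Lambda=\frac{\kappa d^4\lambda^2}{\delta^5},$$

$$\alpha(\ell)=\frac{\delta}{13}\Big(\frac\Lambda\ell\Big)^{1/8},\qquad \theta(\ell)=(1-\alpha(\ell))\frac\ell2\qquad(\ell\ge\Lambda).$$

The function $\theta$ is increasing.

**Proposition 2.** *In randomized time polynomial in the input size and $\Lambda$, one can compute a non-random integer $L$ with $1\le L<\Lambda$, a multiset $U$, a set $Z\subseteq F$, and a level $j(c)$ for each city, such that:*

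1. *$\mathbb E\,o(U)\le L\,o(y)/(1-\delta)^2$ and $\mathbb E\,o(Z)\le\delta\,o(y)$;*
2. *for every city, either $S_{j(c)}(c)$ meets $Z$ or $|S_{j(c)}(c)\cap U|\ge L$;*
3. *$\mathbb E\,R^{j(c)}\le2$ for every city.*

### 3.1 The Algorithm

We replace $y$ by many copies and repeatedly discard a random half of them. Each city expects to keep almost half of the copies at its current level. A city that keeps too few moves up, but at most one step beyond the first level at which its supply of copies grows slowly. If that does not help, the city is *stranded*, and we buy it a facility.

These purchases use the local ratio algorithm of Bar-Yehuda and Even [2], which hits any family of sets of size at most $m$ at no more than $m$ times the optimal cost.

**Algorithm 1: SPARSIFY**

1. Replace each $y_f$ by $\min\{y_f,1\}$. Let $N=\lceil\Lambda+|F|/\delta\rceil$, and let $U_0$ contain $\lfloor Ny_f\rfloor$ copies of each $f$.
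2. Set $L_0=N-|F|$, $Z=\emptyset$ and $i=0$. Every city is active, with $j(c)=0$.
3. While $L_i\ge\Lambda$:
   * (a) For each active $c$, let $j^*(c)$ be the least $j\ge j(c)$ with $|S_{j+2}(c)\cap U_i|\le2|S_j(c)\cap U_i|$.
   * (b) Form $U_{i+1}$ by keeping each copy in $U_i$ independently with probability $1/2$. Set $L_{i+1}=\lfloor\theta(L_i)\rfloor$.
   * (c) For each active $c$, update $j(c)$ to the least $j$ with $j(c)\le j\le j^*(c)+1$ and $|S_j(c)\cap U_{i+1}|\ge L_{i+1}$. If there is no such $j$, then $c$ is stranded: set $j(c)=j^*(c)+1$ and deactivate $c$.
   * (d) For each $\ell\in\{L_i,2L_i,4L_i,\dots\}$, consider the newly stranded cities with $\ell\le|S_{j^*(c)}(c)\cap U_i|<2\ell$. Hit their sets $S_{j^*(c)+1}(c)\cap U_i$ by the local ratio algorithm, and add the chosen facilities to $Z$.
   * (e) Increase $i$ by 1.
4. Return $L=L_i$, $U=U_i$, $Z$ and the levels.

The level $j^*(c)$ exists because $U_i$ is finite. Every active city satisfies $|S_{j(c)}(c)\cap U_i|\ge L_i$, which gives property 2. The main task is to bound the cost of step (d).

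### 3.2 Two Consequences of Tameness

Fix a multiset $U$. A *pair* is any $(A,B)=(S_j(c)\cap U,\ S_{j+1}(c)\cap U)$. The objects constructed in this subsection are used only in the analysis.

**Lemma 3.** *For every $m\ge2$ there is an acyclic digraph on $U$, of out-degree at most $6d^2Mm^d$, such that for every pair $(A,B)$ with $|B|\le m$, every $d$-subset of $A$ spans an arc.*

*Proof.* Let $\mathcal S$ be the family of these $d$-subsets, and assume that it is nonempty. Consider the LP that minimizes $\Delta$ over nonnegative variables $z_{uv}$, $u\ne v$, subject to

$$\sum_{u,v\in s}z_{uv}\ge1\quad(s\in\mathcal S),\qquad \sum_v z_{uv}\le\Delta\quad(u\in U).$$

By duality, the optimum $\Delta$ equals $\sum_s\mu_s$ for some $\mu,a\ge0$ with $\sum_u a_u\le1$ and $\sum_{s\ni u,v}\mu_s\le a_u$ for all $u\ne v$.

Suppose that $\Delta>3Mm^d$. For each $s$ fix a witnessing pair $(A_s,B_s)$. Put each copy into a set $W$ independently with probability $1/m$. Then

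$$\Pr[W\cap B_s=s]\ge m^{-d}(1-1/m)^{m-1}\ge m^{-d}/3.$$

Hence, for some $W$, the sets $s$ with $W\cap B_s=s$ have total mass greater than $M$. Keep only these sets.

As long as the sets containing some $u$ have positive total mass less than $Ma_u$, delete them. This removes mass at most $M$, so some mass survives. After normalization the survivors satisfy $\Pr[u,v\in s]\le\Pr[u\in s]/M$.

Two copies in $W$ of the same facility lie in exactly the same surviving sets. The last inequality therefore shows that the copies occurring with positive probability belong to distinct facilities. Each surviving set of positive mass is separated among these facilities, because $s\subseteq A_s$ and $W\cap B_s=s$. This is a scattered distribution, a contradiction.

Thus $\Delta\le3Mm^d$. The arcs with $z_{uv}\ge1/d^2$ form a digraph of out-degree at most $3d^2Mm^d$, in which every member of $\mathcal S$ spans an arc. Every subgraph of the underlying graph has a vertex of degree at most $6d^2Mm^d$. Remove such vertices one at a time, and orient each edge away from the endpoint removed first. ∎

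The next lemma is due to Alon et al. [1]. We include their proof.

**Lemma 4.** *For every $X\subseteq U$ there is a family $\mathcal H_X$ of at most $2^{d\log^2(|X|+1)}$ sets such that every pair $(A,B)$ has some $h\in\mathcal H_X$ with $A\cap X\subseteq h\subseteq B\cap X$.*

*Proof.* View a pair as a partial labeling of $X$, with label 1 on $A$ and label 0 outside $B$. The *strength* of a family of partial labelings is the number of sets $Y\subseteq X$ such that every 0/1 labeling of $Y$ is fully specified by some member. Since there is no shattered set, each such $Y$ has fewer than $d$ elements. So strengths are at most $(|X|+1)^d$.

Fix $v\in X$, and consider the subfamilies that label $v$ with 0 and with 1. Their strengths sum to at most the strength of the family. Indeed, the sets that they count avoid $v$, and if both count $Y$, then the family counts both $Y$ and $Y\cup\{v\}$.

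Given a target pair, scan $X$ in a fixed order, starting with the family of all pairs. Give each element the label whose subfamily is stronger, breaking ties toward 0. If the target specifies the other label, correct the label and pass to the corresponding subfamily. The current family always contains the target, and each correction at least halves its strength. So there are at most $d\log(|X|+1)$ corrections. Their positions determine the final labeling, and we let $h$ be its set of ones. ∎

### 3.3 The Cost of Repairs

**Lemma 5.** *Let $\ell\ge\Lambda$. Consider all triples*

$$(A,B,B')=(S_j(c)\cap U,\ S_{j+1}(c)\cap U,\ S_{j+2}(c)\cap U)$$

*with $|A|\ge\ell$ and $|B'|\le4\ell$. Let $U'$ contain each copy in $U$ independently with probability $1/2$. One can mark copies, depending on $U'$, so that each copy is marked with probability at most $\ell^{-3}$, and every triple with $|B\cap U'|<\theta(\ell)$ has a marked copy in $B$.*

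*Proof.* Write $\alpha=\alpha(\ell)$ and $T=\lceil8d/\alpha\rceil$. Take the digraph of Lemma 3 with $m=4\ell$; the lemma applies to the pairs $(B,B')$. Let $N_t(\cdot)$ denote the set reachable in at most $t$ steps. Then $|N_t(v)|\le D^t$, where $D=6d^2M(4\ell)^d+1$.

Every subset $O$ of a set $B$ has a *kernel*, meaning a set $K\subseteq O$ with $|K|<d$ and $O\subseteq N_1(K)$. To find one, scan $O$ with tails before heads, and add each copy that is not yet in $N_1(K)$. The resulting set spans no arc, so it has fewer than $d$ members.

*The marking.* A *region at $v$* is a set $N_t(v)\setminus N_1(K)$, where $1\le t\le T$, $K\subseteq N_t(v)$ and $|K|<d$. Mark $v$ if, for some region $X$ at $v$ and some $h\in\mathcal H_X$,

$$|h\cap U'|<\Big(\frac12-\frac\alpha8\Big)|h|-\frac{\alpha\ell}{8d}.\tag{1}$$

By Hoeffding's inequality and $(x+x')^2\ge4xx'$, a fixed $h$ satisfies (1) with probability at most $\exp(-\alpha^2\ell/8d)$. There are at most $T(D^T+1)^d$ regions at $v$. By Lemma 4, the number of sets $h$ involved is therefore $\exp(O(dT^2\log^2D))$.

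Put $\ell=z\Lambda$. Since $d^2\le\lambda$, we have $\log D=O(\lambda\log(\kappa z/\delta))$. Hence

$$dT^2\log^2D=O\big(d^3\lambda^2\delta^{-2}z^{1/4}\log^2(\kappa z/\delta)\big),\qquad \frac{\alpha^2\ell}{8d}=\frac{\kappa\,d^3\lambda^2\delta^{-3}z^{3/4}}{1352},$$

where the implied constants do not depend on $\kappa$. For large $\kappa$, a union bound shows that $v$ is marked with probability at most

$$\exp(-\alpha^2\ell/16d)\le\exp(-\sqrt{\kappa\ell}/2704)\le\ell^{-3}.$$

*Triples with no marked copy.* Suppose that $B$ contains no marked copy, and let $\{v_1,\dots,v_r\}$ be a kernel of $B$. By averaging, some $t\in\{1,\dots,T\}$ satisfies

$$\sum_{i=1}^r\big|B\cap(N_{t+1}(v_i)\setminus N_t(v_i))\big|\le\frac{4d\ell}{T}\le\frac{\alpha\ell}2.\tag{2}$$

Let $K_i$ be a kernel of $B\cap N_t(v_i)\cap\bigcup_{i'<i}N_t(v_{i'})$, and let $X_i=N_t(v_i)\setminus N_1(K_i)$. Then $X_i$ is a region at $v_i$. The sets $B\cap X_i$ are disjoint, because $B\cap X_i$ avoids $N_t(v_{i'})$ for $i'<i$.

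Suppose that $u\in B$ lies in no $X_i$. Let $i$ be the least index with $u\in N_t(v_i)$. Then $u\in N_1(K_i)$, so $u\in N_{t+1}(v_{i'})\setminus N_t(v_{i'})$ for some $i'<i$. By (2) there are at most $\alpha\ell/2$ such copies.

Choose $h_i\in\mathcal H_{X_i}$ with $A\cap X_i\subseteq h_i\subseteq B\cap X_i$. These are disjoint subsets of $B$, of total size at least $(1-\alpha/2)\ell$, and none satisfies (1). Therefore

$$|B\cap U'|\ge\Big(\frac12-\frac\alpha8\Big)\Big(1-\frac\alpha2\Big)\ell-\frac{\alpha\ell}8\ge\theta(\ell).\qquad∎$$

### 3.4 Analysis of the Algorithm

*Proof of Proposition 2.* Sums over $i$ range over the iterations performed. Since $L_{i+1}\le L_i/2$, we have $\sum_i1/L_i\le2/\Lambda$ and

$$\sum_i\Big(\alpha(L_i)+\frac2{L_i}\Big)\le\frac{\delta}{13(1-2^{-1/8})}+\frac4\Lambda\le\delta.$$

Also $L_0\ge(1-\delta)N$. It follows that $L_i\ge(1-\delta)^22^{-i}N$ for every $i$, including the final value. Thus

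$$\mathbb E\,o(U_i)\le2^{-i}N\,o(y)\le L_i\,o(y)/(1-\delta)^2 .$$

Consider step (d) for one value of $\ell$, conditioned on the earlier iterations. The triple of each city involved, at level $j^*(c)$, has $|A|\ge\ell$, $|B'|\le4\ell$ and $|B\cap U_{i+1}|<L_{i+1}\le\theta(\ell)$. By Lemma 5, the optimal cost of hitting the sets $B$ has expectation at most $\ell^{-3}o(U_i)$. The local ratio algorithm loses a factor of at most $4\ell$. Summing over $\ell$ and $i$ gives

$$\mathbb E\,o(Z)\le\sum_i\frac{16}{3L_i^2}\cdot4L_i\,o(y)\le\frac{43}{\Lambda}\,o(y)\le\delta\,o(y).$$

This proves property 1.

For property 3, condition on the past, and let $c$ be active at level $j$ in iteration $i$. Its new level exceeds $j+m$ only if $j+m\le j^*(c)$ and $|S_{j+m}(c)\cap U_{i+1}|<L_{i+1}$. For $j+m\le j^*(c)$, the choice of $j^*(c)$ gives

$$n_m:=|S_{j+m}(c)\cap U_i|\ge2^{\lfloor m/2\rfloor}L_i .$$

Since $L_{i+1}\le\theta(n_m)$, Hoeffding's inequality bounds the probability that the new level exceeds $j+m$ by

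$$\exp(-\alpha(n_m)^2n_m/2)\le\exp(-\lambda\sqrt{\kappa n_m}/338)\le R^{-\sqrt{n_m}}.$$

For large $\kappa$ we have $\sqrt{n_m}\ge2(m+1)+\log L_i$. So the iteration multiplies the expectation of $R^{j(c)}$ by at most

$$1+\sum_{m}R^{\,m+1-\sqrt{n_m}}\le1+1/L_i .$$

The product of these factors is at most $e^{2/\Lambda}\le2$. ∎

**Corollary 6.** *If $w$ is $(d,M)$-tame, then every fractional solution can be rounded, in randomized time polynomial in the input size and $\lambda$, so that $\mathbb E\,o(S)=O(d^4\lambda^2)\,o(y)$ and $\mathbb E\,w(c,S)\le4\bar w_c$ for every city.*

*Proof.* Take $\delta=1/2$ and $t_c=2\bar w_c$. By Markov's inequality, Proposition 2 applies to $2y$. Open $Z$ and every facility with a copy in $U$. ∎

## 4 The Transfer Theorem

### 4.1 A Bounded Gap Implies Tameness

**Lemma 7.** *Let $d\ge16$ and $M=2^{30d^2}$. If $w$ is not $(d,M)$-tame, then there is a skeleton instance on a set $W$, with weights $a$ on $W$ and masses $\mu$ on the rows, such that:*

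1. *every row has at least $d/2$ elements, $a(W)\le d$, and the total mass is at most 1;*
2. *every $Z\subseteq W$ with $a(Z)\le d/8$ misses rows of total mass at least $16^{-d}$.*

*In particular, $\rho_R(w)>d/16$.*

The last assertion follows because the constant vector $2/d$ is a fractional cover of weight at most 2.

If $W$ is a shattered set, take unit weights, and give mass $2^{-d}$ to each subset of size at least $d/2$. Then $Z$ misses the row $W\setminus Z$.

For the rest of this subsection, let $e\subseteq V$ be a scattered distribution. We denote probabilities and expectations over $e$ by $\Pr_e$ and $\mathbb E_e$. Put $a(v)=\Pr_e[v\in e]$, so that $a(V)=d$. Discard the vertices of weight zero, and number the others $1,\dots,n$ in order of non-increasing weight. Write $e=\{e_1<\dots<e_d\}$.

Given $i\le d$, sets $G_1,\dots,G_{i-1},Z\subseteq V$ and a number $\beta\in[-d,d]$, let $\mathcal A$ be the event that $e_j\in G_j$ for all $j<i$. Define

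$$s(v)=\mathbb E_e\Big[\mathbf 1\{\mathcal A,\ e_i=v\}\big(\beta-|Z\cap\{e_{i+1},\dots,e_d\}|\big)\Big].\tag{3}$$

We first find one partition of $V$ that splits the positive parts of all these functions almost evenly.

**Lemma 8.** *There is $\xi\in\{-1,1\}^V$ such that $|\sum_v\xi_v\,s(v)^+|\le8^{-d}$ for every function $s$ of the form (3).*

*Proof.* Choose $\xi$ uniformly at random. Append to $e$ a constant dummy element $e_{d+1}=*$, with $a(*)=1$. For $i<l\le d+1$ let

$$Y_{i,l}=\max_{G_1,\dots,G_{i-1}}\ \sum_u\Big|\sum_v\xi_v\Pr_e[\mathcal A,\ e_i=v,\ e_l=u]\Big| .$$

Every function (3) with index $i$ satisfies $|\sum_v\xi_vs(v)|\le d\sum_{l>i}Y_{i,l}$.

The contraction principle [17, Theorem 4.12] states that, for a bounded set of vectors $s$ and a 1-Lipschitz function $\varphi$ with $\varphi(0)=0$,

$$\mathbb E\sup_s\Big|\sum_v\xi_v\varphi(s(v))\Big|\le2\,\mathbb E\sup_s\Big|\sum_v\xi_vs(v)\Big|.$$

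We apply it to the positive part. Since $8d^{9/2}2^{-5d}\le8^{-d}$ for $d\ge16$, it suffices to prove

$$\mathbb E\,Y_{i,l}\le4d^{3/2}2^{-5d}.\tag{4}$$

Fix $i$ and $l$, and choose maximizing sets $G_j$ as functions of $\xi$. Let $p=2^{-10d}$. Let $T\subseteq V$ contain each vertex with probability $p$, independently of the other vertices and of $\xi$. Define

$$\nu(v,u)=p^{-(i-1)}\Pr_e[e_j\in G_j\cap T\ \ \forall j<i,\ e_i=v,\ e_l=u].$$

Its average over $T$ is $\Pr_e[\mathcal A,e_i=v,e_l=u]$. By convexity,

$$\mathbb E\,Y_{i,l}\le\mathbb E\sum_u\Big|\sum_v\xi_v\nu(v,u)\Big| .$$

For fixed $T$, let $\mathcal F_v$ be generated by $\xi_1,\dots,\xi_{v-1}$ and by the memberships in $G_1,\dots,G_{i-1}$ of the vertices of $T$ that precede $v$. Then $\nu(v,u)$ is $\mathcal F_v$-measurable. Put $b_v=\mathbb E[\xi_v\mid\mathcal F_v]$. We bound the contributions of $\xi_v-b_v$ and of $b_v$ separately.

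*The martingale part.* Let $\pi(v,u)=\Pr_e[e_i=v,e_l=u]$. Then $\sum_v\pi(v,u)\le a(u)$ and $\pi(v,u)\le2a(u)/M$. For $u=*$, the second bound follows from

$$(d-1)a(v)=\sum_{u'\in V\setminus\{v\}}\Pr_e[u',v\in e]\le d/M.$$

The terms $(\xi_v-b_v)\nu(v,u)$ are martingale differences, and $\nu\le p^{-d}\pi$. So their sum over $v$ has second moment at most $2p^{-2d}a(u)^2/M$. Taking square roots and summing over $u$, this part contributes at most $d\,p^{-d}\sqrt{2/M}=\sqrt2\,d\,2^{-5d^2}$.

*The drift.* This part contributes at most $\mathbb E\sum_v|b_v|\bar\nu(v)$, where

$$\bar\nu(v)=p^{-(i-1)}\Pr_e[e_1,\dots,e_{i-1}\in T,\ e_i=v].$$

Expand $\bar\nu(v)^2$ as a sum over two rows through $v$. For a fixed first row, the second rows that share another vertex with it have mass at most $d\,a(v)/M$. Hence

$$\mathbb E\,\bar\nu(v)^2\le a(v)^2(1+dp^{-d}/M)\le2a(v)^2.\tag{5}$$

For fixed $T$, Pinsker's inequality gives $H(\xi_v\mid\mathcal F_v)\le\ln2-\mathbb E\,b_v^2/2$, with entropy in nats. Reveal $\xi_1,\dots,\xi_m$ in order, and after each $\xi_v$ with $v\in T$ reveal the memberships of $v$. The total entropy is at least $m\ln2$. The memberships account for at most $d\ln2\cdot|T\cap\{1,\dots,m\}|$ of it. Applying the chain rule and averaging over $T$, we obtain

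$$\sum_{v\le m}\mathbb E\,b_v^2\le2dpm\qquad\text{for every } m\le n.$$

Since $a$ is non-increasing, summation by parts gives $\sum_va(v)\mathbb E\,b_v^2\le2d^2p$. By (5) and the Cauchy–Schwarz inequality, the drift is at most $\sqrt{2d}\sqrt{2d^2p}=2d^{3/2}2^{-5d}$. Together the two parts give (4). ∎

*Proof of Lemma 7.* Let $W=\{v:\xi_v=1\}$. The rows are the sets $e\cap W$ of size at least $d/2$, with their probabilities as masses. Property 1 is clear.

Let $Z\subseteq W$ satisfy $a(Z)\le d/8$. Starting from $\beta_0=d/4$, we choose sets $G_i$ and numbers $\beta_i$ so that

$$\sigma_i:=\mathbb E_e\Big[\mathbf 1\{e_j\in G_j\ \forall j\le i\}\big(\beta_i-|Z\cap\{e_{i+1},\dots,e_d\}|\big)\Big]\ge8^{-i}.$$

This inequality forces $\beta_i>0$. Initially $\sigma_0=d/4-a(Z)\ge1$.

At step $i$, let $s$ and $s'$ be the functions (3) for $\beta_{i-1}$ and $\beta_{i-1}-1/2$. Put $g(v)=\Pr_e[\mathcal A,e_i=v]$, so that $s'=s-g/2$. Using Lemma 8 in the first and last inequalities,

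$$\begin{aligned}\sigma_{i-1}=\sum_Vs-\sum_Zg&\le2\sum_Ws^+-\sum_Zg+8^{-d}\\&\le2\sum_{W\setminus Z}s^++2\sum_W(s')^++8^{-d}\\&\le2\sum_{W\setminus Z}s^++2\sum_{V\setminus W}(s')^++3\cdot8^{-d}.\end{aligned}$$

So one of the last two sums is at least $8^{-i}$.

* If it is the first, take $G_i=\{v\in W\setminus Z:s(v)>0\}$ and $\beta_i=\beta_{i-1}$.
* Otherwise, take $G_i=\{v\in V\setminus W:s'(v)>0\}$ and $\beta_i=\beta_{i-1}-1/2$.

In either case $\sigma_i$ equals the chosen sum.

Since $\beta_d>0$, the second case occurs fewer than $d/2$ times. If $e_j\in G_j$ for all $j\le d$, then $e$ misses $Z$ and has more than $d/2$ elements in $W$. This event has probability $\sigma_d/\beta_d\ge4\cdot8^{-d}/d\ge16^{-d}$. ∎

### 4.2 Rounding on the Skeleton

After sparsification, an unserved city inspects its next $H$ levels. If one of them brings no new copy, then the city separates a set of surviving facilities, and we hand this set to the set cover procedure. Otherwise the city has at least $H$ copies within reach. For large $H$ this is far more than it needs, so even a wasteful rounding serves all such cities cheaply.

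Set $d=\lceil16\rho\rceil$, $M=2^{30d^2}$ and $\delta=\varepsilon/10$. By Lemma 7, $w$ is $(d,M)$-tame. Let $\Lambda$ be as in Section 3, and let $H=\lceil5\Lambda^2/\delta\rceil$.

**Algorithm 2: TRANSFER**

1. Run SPARSIFY on $y/(1-\delta)$ with $t_c=\bar w_c/\delta$, obtaining $L$, $U$, $Z$ and the levels. Let $m_f$ be the multiplicity of $f$ in $U$, and let $V=\{f:m_f>0\}$.
2. Open $Z$, and set aside the cities for which $S_{j(c)}(c)$ meets $Z$.
3. Call a remaining city *sharp* if $S_j(c)\cap V=S_{j+1}(c)\cap V$ for some $j$ with $j(c)\le j<j(c)+H$. Take one such set as its row.
4. Round the fractional cover $(m_f/L)$ of these rows within a factor $\rho$, and open the result.
5. For the remaining cities that are not sharp, run SPARSIFY on $(m_f/H)$ with thresholds $R^{j(c)+H}t_c$. Open every facility in the set and in the multiset that it returns.

*Proof of Theorem 1.* Markov's inequality gives $y(S_0(c))\ge1-\delta$, so step 1 is valid. The rows in step 3 are separated in $V$, and each contains at least $L$ copies. So step 4 receives a fractional cover of a skeleton instance. A city in step 5 gains a copy at each of $H$ consecutive levels, so that step is valid too.

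Step 2 has expected cost at most $2\delta\,o(y)$. Given the outcome of step 1, step 4 costs at most $\rho\,o(U)/L$, and step 5 has expected cost at most

$$(4\Lambda+1)\,o(U)/H\le\delta\,o(U)/L.$$

Since $\mathbb E\,o(U)\le L\,o(y)/(1-\delta)^3$,

$$\mathbb E\,o(S)\le\Big(\frac{\rho+\delta}{(1-\delta)^3}+2\delta\Big)o(y)\le(1+\varepsilon)\rho\cdot o(y).$$

Given the outcome of step 1, every city has expected connection cost at most $2R^{j(c)+H}t_c$. Therefore $\mathbb E\,w(c,S)\le(4R^H/\delta)\,\bar w_c$. Both $\Lambda$ and $H$ are polynomial in $\rho$, $\log R$ and $1/\varepsilon$, which gives the bounds on $\Gamma$ and on the running time. ∎

### 4.3 A Converse

**Theorem 9.** *The facility location LP has bounded integrality gap on a class of cost matrices, over all opening costs and demands, if and only if $\rho_R$ is bounded on the class for some $R$.*

*Proof.* Theorem 1 gives one direction. For the other, let the gap be at most $\gamma\ge1$. Set $d=\lfloor24\gamma\rfloor+1$, $M=2^{30d^2}$ and $R=32^d$.

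Suppose that some $w$ in the class is not $(d,M)$-tame, and apply Lemma 7. Use opening costs $a$ on $W$ and $d$ elsewhere. For each row $e$, add demand $\mu(e)/t_e$ to a city that separates it with a threshold $t_e>0$.

Opening each facility of $W$ to the extent $2/d$ gives LP cost at most 3. An integral solution either pays more than $d/8$ for opening, or pays at least $R\cdot16^{-d}\ge d/8$ for connections. So the gap is at least $d/24>\gamma$, a contradiction.

Thus $w$ is tame. So is each of its skeleton instances, viewed as a matrix with entries $0$ and $\infty$. Corollary 6, applied to these matrices, gives $\rho_R(w)=O(\gamma^8)$. ∎

Dual fitting and primal fitting both compare their output with a feasible dual solution. So whenever either method proves a constant ratio on a class with respect to this LP, for all opening costs and demands, the hypothesis of Theorem 1 holds for some constants $R$ and $\rho$.

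## 5 Applications

### 5.1 The $k$-Median Problem without Odd Holes

A *hole* is a cyclic sequence of $r\ge3$ distinct facilities $f_1,\dots,f_r$ such that each consecutive pair is separated in $\{f_1,\dots,f_r\}$ by some city. It is *odd* if $r$ is odd.

**Theorem 10.** *Fix $R\ge2$ and $0<\varepsilon\le1$. On $k$-median instances with no odd hole and finite LP value, a randomized polynomial-time algorithm finds, with high probability, at most $(1+\varepsilon)k$ facilities whose cost is at most $2^{\mathrm{poly}(\log R,1/\varepsilon)}$ times the LP value.*

*Proof.* A 0/1 matrix is *balanced* if it has no square submatrix of odd order with exactly two ones in each row and column. The covering polyhedron of a balanced matrix is integral [3, 10]. Any such submatrix of a skeleton instance decomposes into holes, and one of them is odd. Hence all skeleton instances are balanced. So $\rho_R(w)=1$, and the rounding procedure simply computes an optimal vertex of the polyhedron.

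Apply Theorem 1 with unit opening costs and accuracy $\varepsilon/2$. By Markov's inequality, $|S|>(1+\varepsilon)k$ has probability at most $1-\varepsilon/4$. The cost exceeds $8\Gamma/\varepsilon$ times the LP value with probability at most $\varepsilon/8$. So one run succeeds with probability at least $\varepsilon/8$, and we repeat. ∎

Here is a source of such instances. Say that $f'$ *dominates* $f$ if, for all cities $c,c'$,

$$w(c,f')\le R\cdot\max\{w(c,f),\,w(c',f),\,w(c',f')\}.$$

In a metric, with $R=3$, every facility dominates every other. One direction for each pair already excludes all holes. To see this, take the consecutive pair $\{f,f'\}$ of a hole with the smallest threshold, where $f'$ dominates $f$. If $c$ separates the other pair containing $f$, with threshold $t$, then $w(c,f')\le Rt$. This is a contradiction.

For example, let

$$w(c,f)=p_f+W_f\cdot\mathrm{dist}(c,f)^2$$

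in any metric, with arbitrary unit prices $p_f\ge0$ and power parameters $W_f\ge0$. This uses the energy law of [9] as a connection cost. With $R=9$, the facility with the smaller power parameter dominates the other. So Theorem 10 applies, with a constant independent of the prices and the power parameters.

Similarly, suppose that the facilities are partitioned into classes without odd holes, and that each city has finite costs to at most $\ell$ classes. Then $\rho_R(w)\le\ell$. Indeed, multiply a fractional cover by $\ell$, assign each row to a class in which it now has mass at least 1, and round each class separately. The multiple metric problem of [9] is of this kind.

### 5.2 The Extra Facilities Are Necessary

**Theorem 11.** *For $R=2$, it is NP-hard to approximate $k$-median within any constant factor on instances with no odd hole. Moreover, Theorem 1 is false for $\varepsilon=0$, $\rho=1$ and $R=2$, whatever constant replaces $\Gamma$.*

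*Proof.* Take a 3-CNF formula with $m$ clauses, and an integer $J\ge2$. For each variable create a long even cycle of facilities, whose two parity classes represent its two literals. Each edge of a cycle is a city, with cost $0$ to its endpoints and $\infty$ elsewhere. Let $k=|F|/2$. A solution of finite cost with at most $k$ facilities opens exactly one parity class of each cycle, and no solution of finite cost opens fewer.

For each occurrence of a literal, reserve an arc on its cycle, with positions $1,\dots,2^{J+1}-1$. The arcs are disjoint, and the even positions belong to the class of the literal. Each clause is a city. Its cost to position $p$ of one of its own arcs is $2^{J-\nu(p)}$, where $2^{\nu(p)}$ is the largest power of two dividing $p$. Its cost to every other facility is $2^J$.

A satisfied clause pays 1, and an unsatisfied clause pays $2^J$. Taking $2^J$ to be a large constant multiple of $m$ gives the hardness. The vector $y\equiv1/2$ has fractional cost $m$ even for an unsatisfiable formula. With unit opening costs, this gives the second assertion.

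It remains to show that there is no odd hole. A hole that uses only edge cities is one of the even cycles. Suppose that a hole $Q$ has a pair $\{u,v\}$ separated by a clause city $c$, with $w(c,u)\ge w(c,v)$. Every other facility of $Q$ costs $c$ more than $2w(c,u)$ and at most $2^J$. So both $u$ and $v$ lie on arcs of $c$, and the position $p$ of $u$ has $\nu(p)\ge2$.

The two facilities at positions $p\pm2^{\nu(p)-1}$ of this arc cost exactly $2w(c,u)$, so they are not in $Q$. Let $I$ be the set of facilities strictly between them. Every member of $I\setminus\{u\}$ costs more than $2w(c,u)$, so $v\notin I$.

The hole must therefore have a second consecutive pair with exactly one member in $I$. An edge city cannot separate this pair, since the two facilities bordering $I$ are not in $Q$. Another clause city cannot, since its arcs avoid $I$. Nor can $c$, since the sets that one city separates in $Q$ are nested. This is a contradiction. ∎

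### 5.3 Forbidden Patterns

A *pattern* is a finite nonempty vertex set with a family of distinct nonempty subsets, called edges. It is *acyclic* if its vertex–edge incidence graph is a forest. A cost matrix *avoids* a pattern if no skeleton instance is isomorphic to it. For example, when $R=3$ every metric avoids the path with vertices $f,g,h$ and edges $\{f,g\},\{g,h\}$.

**Theorem 12.** *Fix $R\ge2$ and a finite set of patterns, and consider facility location on the cost matrices that avoid all of them. If some pattern is acyclic, there is a randomized polynomial-time algorithm with constant expected approximation ratio. Otherwise there is none, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* Let $P$ be an acyclic pattern that $w$ avoids. Adding a vertex or an edge to $P$ preserves avoidance. So we may assume that $P$ has $d\ge2$ vertices. We may also assume that it is connected, by adding an edge that contains one vertex of each component. Let $P$ have $m$ edges, and put $M=dm+1$. By Corollary 6, it suffices to show that $w$ is $(d,M)$-tame.

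A shattered set clearly yields a copy of $P$. Suppose that there is a scattered distribution $\mu$, and let $a(x)=\Pr[x\in e]$.

Root the incidence tree of $P$ at a vertex, and construct a random map $\varphi$ from the root downward. Map the root to $x$ with probability $a(x)/d$. For an edge $g$ with parent $v$, draw $\varphi(g)$ from $\mu$ conditioned on containing $\varphi(v)$. Then map the other vertices of $g$ by a uniformly random injection into $\varphi(g)\setminus\{\varphi(v)\}$. A possible outcome has probability

$$\prod_g\mu(\varphi(g))\frac{(d-|g|)!}{d!}\cdot\prod_v\Big(\frac{a(\varphi(v))}d\Big)^{1-\deg v},$$

so the law of $\varphi$ does not depend on the root.

Let $u\notin g$. Root the tree at $u$, and let $v$ be the parent of $g$. The event that $\varphi(u)\in\varphi(g)$ and $\varphi(u)\ne\varphi(v)$ has probability at most $1/M$. There are at most $dm$ such events, so we may fix an outcome in which none occurs.

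We claim that $\varphi(u)\notin\varphi(g)$ whenever $u\notin g$. Take a counterexample with $u$ and $g$ at minimum distance. Then $\varphi(u)=\varphi(v)$, so $\varphi(u)\in\varphi(g')$ for the parent edge $g'$ of $v$. If $u\in g'$, this contradicts the injectivity of $\varphi$ on $g'$. Otherwise it is a closer counterexample. This proves the claim.

Every vertex lies in an edge, so the claim also shows that $\varphi$ is injective. Restricting the sets $\varphi(g)$ to the images of the vertices gives a skeleton instance isomorphic to $P$, a contradiction.

Now suppose that every pattern has a cycle, and let $r\ge2$ bound their numbers of vertices. A hypergraph with no cycle through at most $r$ vertices, viewed as a matrix with entries $0$ and $\infty$, avoids all the patterns. It suffices to show that vertex cover is hard on such hypergraphs. We use the standard random blow-up [8, 11].

Vertex cover in $d$-uniform hypergraphs is NP-hard to approximate within $d-1-\varepsilon$, for every fixed $d\ge3$ and $\varepsilon>0$ [7]. Take an instance $G$ with $n$ vertices and $m$ edges. Put $h=8d\,2^d$, and replace each vertex by $B=10r(nmh)^r$ copies. For each edge, include each of its $B^d$ transversals independently with probability $hB^{1-d}$.

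Fix an edge, and choose at least half of the copies of each of its vertices. The chosen copies span at least $8dB$ new edges in expectation. By the Chernoff bound they span at least $4dB$, simultaneously for all such choices, except with probability at most $m\,2^{dB}e^{-dB}$. The expected number of cycles through at most $r$ vertices is at most

$$\sum_{j=2}^r(nB)^j(mh/B)^j\le B/10.$$

So with probability at least $0.8$ we can delete an edge from every such cycle, and each of the above choices still spans an edge. Call the resulting hypergraph $G'$.

A cover of $G$ gives a cover of $G'$ that is $B$ times as large. Conversely, given a cover $Z$ of $G'$, the vertices with more than half of their copies in $Z$ cover $G$, and there are at most $2|Z|/B$ of them. Thus the reduction loses only a factor of 2. Since $d$ is arbitrary, the theorem follows. ∎

**Two remarks.** First, the connection factor in Theorem 1 is exponential in a power of $1/\varepsilon$. Theorem 11 shows that some dependence on $\varepsilon$ is needed, but we do not know whether a polynomial dependence suffices. Second, the guarantee for each city holds in expectation. We do not know whether the same hypothesis gives a constant bound for all cities simultaneously, as a center objective would require.
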